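\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}[Lemma]{Theorem}
\newtheorem{Proposition}[Lemma]{Proposition}
\newtheorem{Remark}[Lemma]{Remark}
\newtheorem{Example}{Example}

\newcommand{\M}{\mathbb{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\xxi}{\boldsymbol{\xi}}
\newcommand{\eeta}{\boldsymbol{\eta}}
\newcommand{\thn}{\mathrm{th}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\dtv}{d_{\mathrm{TV}}}

\begin{document}
\title{On max-domains of attraction for generalized Matérn thinnings of log Gaussian Cox processes}
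\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the pointwise maximum of the storms that survive a generalized Matérn thinning of a stationary log Gaussian Cox process. For every thinning rule, we show that attraction to a continuous max-stable process with identical margins is decided by the first order intensity of the thinned process. For Fréchet limits and polynomially bounded storm tails, this holds for every sample-continuous Gaussian field. For other limits and tails, it holds if the covariance is non-negative, or has a summable negative part and a positive integral, or if the normalization satisfies a growth condition whose constant is optimal. For mixed moving maxima limits we obtain explicit necessary and sufficient conditions, and we identify Matérn I and II models in which the thinning changes the limit.
\end{abstract}

\section{Introduction}

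Storm processes built on point patterns are a standard source of random fields in the max-domain of attraction of mixed moving maxima (M3) processes. \citet{ds17} combined this construction with a general form of the dependent thinnings of \citet{matern}, which includes the models of \citet{teichmann} and \citet{andersen}. Their main theorem states that the Matérn extremal process, based on a stationary log Gaussian Cox process with Pareto severities, is attracted by an M3 process.

That theorem concerns one thinning rule, which removes a storm only if it lies entirely below another one. Such a rule leaves the maximum unchanged. In this respect the result belongs with the limit theorems for independently marked points of \citet{dombry} for Poisson processes, of \citet{dss} for Cox processes and of \citet{dtw} for more general ground processes. Dependence has been studied from other angles. \citet{bmp} describe extremes of scores that depend on neighbouring points. \citet{schuhmacher} and \citet{chenxia} give Poisson approximation bounds for dependent thinnings and for superpositions. Closest to our applications, \citet{kl} show that Matérn thinning of a Poisson process can change the tail of the grain sizes. We are not aware of a domain of attraction criterion for the general thinning model.

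We give such a criterion for arbitrary thinning rules and marks, and for all three extreme value types. It involves only the retaining probability of a single point, and it is valid under any one of the three assumptions in Theorem~\ref{thm:main}. The difficulty is that large storms may survive with a very small probability. Survival then forces the Gaussian field into an atypical state, in which many large storms might survive together. We show that this cannot affect Fréchet limits when the storm tails are polynomially bounded, that it cannot occur at all for a large class of covariances, and that it does occur for the cosine covariance.

Section~\ref{sec:prelim} fixes the model. In Section~\ref{sec:void} we bound the intensity of a log Gaussian Cox process conditioned on a void. The criterion is proved in Section~\ref{sec:main}. In Section~\ref{sec:m3} we recover the theorem of \citet{ds17}, extend it to their process of visible storm centres, and treat Matérn I and II rules whose range grows with the severity. For Matérn I this requires a ratio limit theorem for void probabilities, which we prove for non-negative, integrable and sufficiently regular covariances. Section~\ref{sec:sharp} contains the counterexample.

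\section{Preliminaries}\label{sec:prelim}

Let $S=\R^d$ and let $B_R$ be the closed ball of radius $R$ around the origin $o$. The letter $K$ always denotes such a ball. We write $\cC(K)$ and $\cC(S)$ for the spaces of continuous functions with (locally) uniform convergence, $\dtv$ for the total variation distance between laws, and $c$ for positive constants that may change from line to line.

\vspace{2mm}
\textbf{The ground process.}
Let $W$ be a centred stationary Gaussian field with continuous paths, covariance function $C$ and variance $\sigma^2=C(o)$. The ground process $\Phi$ is the Cox process with random intensity $\Psi=\rho\exp(W-\sigma^2/2)$, where $\rho>0$. With $C_t=C(\cdot-t)$, the Cameron--Martin formula reads
\begin{align}\label{eq:cm}
\E\big[e^{sW(t)-s^2\sigma^2/2}F(W)\big]=\E F(W+sC_t),\qquad s\in\R,\ F\geq0.
\end{align}
For $s=1$ it gives the Palm distribution of $\Phi$ \citep{cmw}. For bounded measurable $q\geq0$ we put
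$$\cL(q)=\E\exp\Big(-\int_S q\Psi\Big).$$
This is positive if $q$ is integrable. Otherwise it is zero. Indeed, Jensen's inequality gives $\int q\Psi\geq\rho e^{W_R-\sigma^2/2}\int_{B_R}q$, where $W_R$ is centred Gaussian with variance at most $\sigma^2$.

\vspace{2mm}
\textbf{The generalized Matérn model.}
The points of $\Phi$ carry independent marks with law $\nu$ on a Polish space $\M$. The marked process $\Phi_M$ has points $\xxi=(\xi,m)$ and intensity measure $\lambda(\d\xxi)=\rho\,\d\xi\,\nu(\d m)$. A \textit{thinning rule} consists of a number $p_0\in(0,1]$ and a measurable function $k:(S\times\M)^2\to[0,1]$. In the notation of \citet{ds17}, $k=\zeta p$. Given $\Phi_M$, a point $\xxi$ is retained with probability
$$p_0\prod_{\eeta\in\Phi_M\setminus\{\xxi\}}\big(1-k(\xxi,\eeta)\big).$$
The joint law of these decisions is arbitrary. The retained points form the process $\Phi_\thn$. By the Mecke formula and \eqref{eq:cm}, its intensity measure is $\lambda_\thn=r\lambda$, with the \textit{retaining probability}
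\begin{align}\label{eq:r}
r(\xxi)=p_0\,\cL\big(q_{\xxi}e^{C_\xi}\big),\qquad q_{\xxi}(\eta)=\int_\M k\big(\xxi,(\eta,m)\big)\,\nu(\d m).
\end{align}

Each marked point determines, in a measurable way, a non-negative \textit{storm} $g_{\xxi}\in\cC(S)$. We assume throughout that
$$\Lambda_K(u)=\lambda\{\xxi:\ \textstyle\sup_Kg_{\xxi}>u\}<\infty\qquad\text{for all $K$ and all $u>0$}.$$
Then the extremal process
$$\Pi(t)=\bigvee_{\xxi\in\Phi_\thn}g_{\xxi}(t)$$
has continuous paths, an empty maximum being zero. Its \textit{Poisson counterpart} $\widehat\Pi$ is defined in the same way from a Poisson process with intensity measure $\lambda_\thn$. We denote by $M_n$ and $\widehat M_n$ the maxima of $n$ independent copies of $\Pi$ and $\widehat\Pi$.

\vspace{2mm}
\textbf{Max-stable processes.}
By a max-stable process we mean $Z=h(Z^0)$, where $Z^0$ is sample-continuous and max-stable with unit Fréchet margins, and $h$ is an increasing homeomorphism from $(0,\infty)$ onto an open interval $(z_*,z^*)$. This covers identical Fréchet, Gumbel and Weibull margins. We use three standard facts \citep{ghv}. The paths of $Z^0$ are strictly positive. The variable $\sup_KZ^0$ is Fréchet distributed. For each $K$ and $z\in(z_*,z^*)$ there is a finite measure $\mu^{K,z}$ on $\{f\in\cC(K):f\geq z,\ f\not\equiv z\}$ such that $(Z\vee z)|_K$ has the law of the maximum of $z$ and the points of a Poisson process with intensity $\mu^{K,z}$. This is the exponent measure of $Z$, truncated at $z$.

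\section{Log Gaussian Cox processes conditioned on voids}\label{sec:void}

For bounded integrable $q\geq0$ let
$$\rho_q(t)=\frac{\E\big[\Psi(t)e^{-\int q\Psi}\big]}{\cL(q)}=\rho\,\frac{\cL(qe^{C_t})}{\cL(q)}.$$
If $q=\ind_A$, this is the conditional mean of $\Psi(t)$ given that $\Phi$ has no point in $A$. We first show that $\rho_q$ solves a mean field equation up to a constant factor. The tool is the theorem of \citet{prekopa} that marginals of log-concave functions are log-concave.

\begin{Lemma}\label{lem:meanfield}
Let $q\geq0$ be bounded and integrable. For every bounded continuous $h$, the function $s\mapsto\log\cL(qe^{sh})$ is concave. Moreover, with $f=q\rho_q$,
\begin{align}\label{eq:meanfield}
\rho\,e^{-\sigma^2/2}e^{-C*f}\leq\rho_q\leq\rho\,e^{-C*f}.
\end{align}
\end{Lemma}

\begin{proof}
The integral $\int qe^{sh}\Psi$ is an $L^1$-limit of finite sums $\sum_iw_ie^{sh(t_i)+W(t_i)}$ with $w_i\geq0$. Write $(W(t_i))_i$ as a linear image of a standard Gaussian vector. Each sum is jointly convex in $s$ and this vector, so Prékopa's theorem applies to the corresponding approximation of $\cL(qe^{sh})$. Log-concavity passes to the limit.

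Now let $\phi(s)=\log\cL(qe^{sC_t})$. Differentiation gives $\phi'(0)=-C*f(t)$, and the upper bound is the inequality $\phi(1)-\phi(0)\leq\phi'(0)$. By \eqref{eq:cm}, $\phi'(0)$ is also the mean of $W(t)$ under the probability measure with density $e^{-\int q\Psi}/\cL(q)$. Jensen's inequality under this measure yields the lower bound.
\end{proof}

If $C$ takes negative values, a void can raise the intensity elsewhere. The following condition limits this effect. Let $Q_j=j+[0,1)^d$ and $C^-=\max(-C,0)$. We require
\begin{align}\label{eq:N}
C\geq0,\qquad\text{or}\qquad\sum_{j\in\Z^d}\sup_{Q_j}C^-<\infty\ \text{ and }\ \int_SC\in(0,\infty].
\end{align}
No smallness of $\rho$ or $\sigma$ is assumed, and the positive part of $C$ need not decay.

\begin{Proposition}\label{prop:void}
Under condition \eqref{eq:N}, for each $q_0>0$ there is a constant $c=c(C,\rho,q_0)$ such that $\rho_q(t)\leq c$ for all $t\in S$ and all integrable $q$ with $0\leq q\leq q_0$.
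\end{Proposition}

\begin{proof}
For $C\geq0$ this follows at once from \eqref{eq:meanfield}, so assume the second alternative. For an integrable $g\geq0$ write $g_j=\int_{Q_j}g$. We first show that there is $c_C>0$ with
\begin{align}\label{eq:coercive}
\langle g,C*g\rangle\geq c_C\sum_jg_j^2 .
\end{align}
This is a superstability estimate of the kind used by \citet{ruelle}. Choose $R$ so large that $C^{(R)}=C^+\ind_{B_R}-C^-$ has a positive integral. The Fourier transform of this even integrable function is at least some $b>0$ on a neighbourhood of $o$. Let $\phi$ be a continuous probability density that is positive on $[-1,1]^d$ and whose Fourier transform is supported in that neighbourhood. A dilated product of Fejér kernels will do. Since $C$ is positive definite, $|\hat\phi|\leq1$ and $C\geq C^{(R)}$,
$$\langle g,C*g\rangle\geq\langle g*\phi,C*g*\phi\rangle\geq\langle g*\phi,C^{(R)}*g*\phi\rangle\geq b\|g*\phi\|_2^2 .$$
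On $Q_j$ we have $g*\phi\geq g_j\min_{[-1,1]^d}\phi$, which proves \eqref{eq:coercive}.

The function $f=q\rho_q$ is bounded and integrable, because $\rho_q\leq\rho/\cL(q)$. By \eqref{eq:meanfield} and $ye^{-y}\leq1$,
\begin{align}\label{eq:pointwise}
f\cdot(C*f)\leq\rho q_0 .
\end{align}
For $L\in\N$ put
$$E_L=\sup_{i\in\Z^d}\sum_{\|j-i\|_\infty\leq L}f_j^2 .$$
Then $E_L<\infty$ and $E_{2L}\leq2^dE_L$. Fix $i$ and let $\chi$ take the value $\chi_j=\min\{1,(2-\|j-i\|_\infty/L)_+\}$ on $Q_j$. The numbers $\bar C_l=\sup_{Q_l-Q_0}C^-$ are summable. Integrating \eqref{eq:pointwise} against $\chi^2$ and symmetrizing, we get
\begin{align*}
\rho q_0(4L+1)^d&\geq\langle\chi f,C*(\chi f)\rangle+\frac12\iint\big(\chi(x)-\chi(y)\big)^2C(x-y)f(x)f(y)\,\d x\,\d y\\
&\geq c_C\sum_j\chi_j^2f_j^2-\frac12\sum_l\bar C_l\sum_j(\chi_j-\chi_{j+l})^2f_jf_{j+l}.
\end{align*}
A term of the last sum over $j$ vanishes unless $j$ or $j+l$ is within distance $2L$ of $i$. By the Cauchy--Schwarz inequality, that sum is at most $2\min(1,\|l\|_\infty/L)^2E_{2L}$. Taking the supremum over $i$ gives
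$$c_CE_L\leq\rho q_0(4L+1)^d+2^dE_L\sum_l\bar C_l\min(1,\|l\|_\infty/L)^2 .$$
The last series tends to zero as $L\to\infty$. For a suitable $L$, depending only on $C$, the second term can thus be absorbed on the left. Hence $\sup_jf_j\leq c(C,\rho,q_0)$. Finally $-C*f\leq\sup_jf_j\sum_l\bar C_l$, and \eqref{eq:meanfield} completes the proof.
\end{proof}

The next lemma bounds the number of surviving pairs in terms of the thinned intensity. The direct bound $e^{\sigma^2}\lambda(A)^2$ would not suffice, since $\lambda_\thn(A)$ may be much smaller than $\lambda(A)^2$.

\begin{Lemma}\label{lem:pairs}
Let $A\subset S\times\M$ satisfy $\lambda(A)\leq1$ and $t=\lambda_\thn(A)>0$, and let $N$ be the number of points of $\Phi_\thn$ in $A$. For every thinning rule,
\begin{align}\label{eq:pair1}
\E N(N-1)\leq e^{\sigma^2}\lambda(A)\,t\,\exp\big(\sigma\sqrt{2\log(1/t)}\big).
\end{align}
Under condition \eqref{eq:N} there is $c=c(C,\rho)$ such that
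\begin{align}\label{eq:pair2}
\E N(N-1)\leq c\,\lambda(A)\,t.
\end{align}
The total variation distance between $\Phi_\thn\cap A$ and a Poisson process with intensity $\lambda_\thn|_A$ is at most $t^2+\E N(N-1)$.
\end{Lemma}

\begin{proof}
We count the ordered pairs $(\xxi,\eeta)$ of distinct points of $\Phi_M\cap A$ in which $\xxi$ is retained, and we bound the factor $1-k(\xxi,\eeta)$ by one. With $\tilde q=q_{\xxi}e^{C_\xi}\leq e^{\sigma^2}$, the Mecke formula and \eqref{eq:cm} give
$$\E N(N-1)\leq\int_A\int_Ae^{C(\xi-\eta)}\,\frac{p_0}{\rho}\,\E\big[\Psi(\eta)e^{-\int\tilde q\Psi}\big]\,\lambda(\d\eeta)\,\lambda(\d\xxi).$$
The integrand vanishes if $\tilde q$ is not integrable. Otherwise it equals $e^{C(\xi-\eta)}r(\xxi)\rho_{\tilde q}(\eta)/\rho$, so Proposition~\ref{prop:void} implies \eqref{eq:pair2}. In general, Hölder's inequality with exponent $s>1$ bounds the integrand by $e^{\sigma^2+(s-1)\sigma^2/2}r(\xxi)^{1-1/s}$. It also gives $\int_Ar^{1-1/s}\d\lambda\leq t^{1-1/s}\leq t^{1-1/(s-1)}$. Minimizing over $s$ yields \eqref{eq:pair1}.

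Both laws in the last claim give mass at least $1-t$ to the empty configuration. On one-point configurations, the Poisson law equals $e^{-t}\lambda_\thn|_A$, while the law of $\Phi_\thn\cap A$ is a measure below $\lambda_\thn|_A$ with mass $\P(N=1)\geq t-\E N(N-1)$. The common mass is therefore at least $1-t+e^{-t}\P(N=1)\geq1-t^2-\E N(N-1)$.
\end{proof}

\section{Max-domains of attraction of generalized Matérn models}\label{sec:main}

Let $a_n>0$, $b_n\in\R$ and $c_n\in(0,1]$, and define
$$T_ng(t)=\frac{g(c_nt)-b_n}{a_n}.$$
The usual max-domain of attraction corresponds to $c_n=1$. A rescaling of space is useful for light tails, as in \citet{ksh}. We define measures on $\cC(K)$ by
$$\mu_n^{K,z}(D)=n\int_{S\times\M}\ind\big\{\textstyle\sup_KT_ng_{\xxi}>z,\ (T_ng_{\xxi}\vee z)|_K\in D\big\}\,r(\xxi)\,\lambda(\d\xxi).$$
They depend on the thinning rule and on $C$ only through \eqref{eq:r}.

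\begin{Theorem}\label{thm:main}
Consider the model of Section~\ref{sec:prelim} with an arbitrary thinning rule, and let $Z$ be a max-stable process. Assume one of the following.
\begin{itemize}
\item[(a)] The margins of $Z$ are of Fréchet type, and for each $K$ there is $\varepsilon>0$ with $\Lambda_K(u)=O(u^{-\varepsilon})$ as $u\to\infty$.
\item[(b)] The covariance function satisfies \eqref{eq:N}.
\item[(c)] $\Lambda_K(a_nz+b_n)\exp(\sigma\sqrt{2\log n})\to0$ for all $K$ and $z\in(z_*,z^*)$.
\end{itemize}
Then the following statements are equivalent.
\begin{itemize}
\item[(i)] $T_nM_n\to Z$ weakly in $\cC(S)$.
\item[(ii)] $T_n\widehat M_n\to Z$ weakly in $\cC(S)$.
\item[(iii)] $\mu_n^{K,z}\to\mu^{K,z}$ weakly, as finite measures, for all $K$ and $z\in(z_*,z^*)$.
\end{itemize}
If they hold, then $\dtv\big(T_nM_n|_K,\,T_n\widehat M_n|_K\big)\to0$ for every $K$.
\end{Theorem}

The equivalence of (ii) and (iii) is a version of the classical criterion of \citet{dhl}, and we include its short proof. The new part is the equivalence with (i).

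\begin{proof}
Fix $K$ and $z\in(z_*,z^*)$, and put $u_n=a_nz+b_n$. Suppose that (i) or (ii) holds, and let $Y$ be $\Pi(o)$ or $\widehat\Pi(o)$ accordingly. Then $\P(Y\leq u_n)^n$ has a limit in $(0,1)$, so $n\P(Y>u_n)$ has a limit in $(0,\infty)$. As $Y\geq0$, this forces $u_n\geq u_0$ for some $u_0>0$ and all large $n$. Under (a), Gnedenko's theorem shows that the tail of $Y$ is regularly varying with some index $-\beta<0$. Then $u_n=n^{1/\beta+o(1)}$, and (c) holds. We may therefore assume (b) or (c).

Let
$$A_n=\{\xxi:\ r(\xxi)>0,\ \textstyle\sup_{c_nK}g_{\xxi}>u_n\},\qquad t_n=\lambda_\thn(A_n),$$
and let $N_n$ count the points of $\Phi_\thn$ in $A_n$. For large $n$, the set $A_n$ is contained in $A_0=\{r>0,\ \sup_Kg>u_0\}$, and $\lambda(A_0)<\infty$. The law of $\sup_KZ$ is continuous, and $\P(\sup_KZ\leq z)>0$. Under (ii), $e^{-nt_n}$ converges to this probability, so $nt_n$ is bounded. Under (i), $\P(N_n=0)^n$ converges to it, so $n\P(N_n\geq1)$ is bounded. Since $N_n$ is dominated by the integrable variable $\Phi_M(A_0)$, we have $t_n\to0$ in both cases. The inequality
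$$\lambda(A_n)\leq\lambda(A_0\cap\{r\leq\delta\})+t_n/\delta,\qquad\delta>0,$$
now shows that $\lambda(A_n)\to0$.

We claim that
\begin{align}\label{eq:small}
n\,\E N_n(N_n-1)=o(1+nt_n).
\end{align}
Under (b) this follows from \eqref{eq:pair2}. Under (c) we use \eqref{eq:pair1} together with
$$\sqrt{\log(1/t_n)}\leq\sqrt{\log n}+\sqrt{\log^+(1/(nt_n))}$$
and the bound $y\exp(\sigma\sqrt{2\log^+(1/y)})\leq c(1+y)$ for $y>0$. Because $t_n\leq\P(N_n\geq1)+\E N_n(N_n-1)$, relation \eqref{eq:small} shows that $nt_n$ is bounded under (i) as well.

The truncations of $T_nM_n$ and $T_n\widehat M_n$ at $z$ are, on $K$, the same function of the points in $A_n$. By Lemma~\ref{lem:pairs},
$$\dtv\big((T_nM_n\vee z)|_K,\,(T_n\widehat M_n\vee z)|_K\big)\leq nt_n^2+n\,\E N_n(N_n-1)\to0.$$
Two functions with equal truncations coincide if one of them stays above $z$. We apply the portmanteau theorem to the sequence that is known to converge and obtain
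$$\limsup_{n\to\infty}\dtv\big(T_nM_n|_K,\,T_n\widehat M_n|_K\big)\leq\P(\textstyle\inf_KZ\leq z).$$
The right side vanishes as $z\downarrow z_*$. This proves the last assertion and the equivalence of (i) and (ii).

Assume (iii). Then $u_n\geq0$ for large $n$. Otherwise, along a subsequence, $\mu_n^{K,z}$ would have total mass $n\lambda_\thn(S\times\M)$, which has no limit in $(0,\infty)$. Hence $(T_n\widehat M_n\vee z)|_K$ is the maximum of $z$ and the points of a Poisson process with intensity $\mu_n^{K,z}$. Conditioning on the number of points shows that it converges weakly to $(Z\vee z)|_K$. In particular, $\limsup_n\P(\inf_KT_n\widehat M_n\leq z)\leq\P(\inf_KZ\leq z)$. Letting $z\downarrow z_*$ gives (ii).

Assume (ii). The total masses $nt_n$ of $\mu_n^{K,z}$ converge to that of $\mu^{K,z}$. The event that the Poisson process has exactly one point shows that $e^{-nt_n}\mu_n^{K,z}$ is dominated by the law of $(T_n\widehat M_n\vee z)|_K$. So the measures $\mu_n^{K,z}$ are tight. For $x_1,\dots,x_j\in K$ and $y_1,\dots,y_j>z$,
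$$\mu_n^{K,z}\{f:f(x_i)>y_i\text{ for some }i\}=-\log\P\big(T_n\widehat M_n(x_i)\leq y_i\text{ for all }i\big),$$
and the same identity links $\mu^{K,z}$ and $Z$. Thus every limit point equals $\mu^{K,z}$.
\end{proof}

\section{Applications to mixed moving maxima limits}\label{sec:m3}

\textbf{General framework.}
Let $\tau>0$ and $\rho=1/\tau$. A mark now consists of three independent parts. The severity $U$ has density $\tau u^{-2}$ on $(\tau,\infty)$. The priority $V$ is uniform on $[0,1]$. The shape $X$ is continuous, non-negative and almost surely not identically zero, with
$$\E\int_S\sup_{t\in K}X(t-\xi)\,\d\xi<\infty\qquad\text{for all }K.$$
The storms are $g_{\xxi}=UX(\cdot-\xi)$. Then $\Lambda_K(u)=O(1/u)$, so assumption (a) holds for all Fréchet limits and all $C$.

We take the thinning rule to be translation invariant and write $r(u,X)$ for the retaining probability averaged over $V$. Retained storms with severity above $y$ have spatial intensity
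$$G(y)=\int_{y\vee\tau}^\infty\E\,r(u,X)\,u^{-2}\,\d u .$$
The limits will be the M3 processes $Z_\beta(t)=\bigvee_iv_iX_i(t-\xi_i)$, where $(\xi_i,v_i,X_i)$ are the points of a Poisson process with intensity $\d\xi\,\beta v^{-\beta-1}\d v\,\d\P_X$. All convergence of processes is weak convergence in $\cC(S)$.

\subsection{Explicit criteria}

\begin{Theorem}\label{thm:m3}
In the general framework, the following holds for every $C$.
\begin{itemize}
\item[(1)] $n^{-1}M_n\to Z_1$ if and only if $yG(y)\to1$ as $y\to\infty$.
\item[(2)] Suppose that $r(u,X)$ does not depend on $X$, that $X(o)=\sup X=1$, and that $\E\int_S\sup_{t+B_1}X^\theta\,\d t<\infty$ for some $\theta\in(0,1)$. Then $a_n^{-1}M_n$ converges to a max-stable process with Fréchet margins for some sequence $a_n$ if and only if $G$ is regularly varying. In that case its index $-\beta$ satisfies $\beta\geq1$, and $a_n^{-1}M_n\to Z_\beta$ whenever $nG(a_n)\to1$.
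\end{itemize}
\end{Theorem}

\begin{proof}
(1) The measure $\mu^{K,z}$ of $Z_1$ is an image of $\d\xi\,v^{-2}\d v\,\d\P_X$, restricted to the set $\{v\sup_KX(\cdot-\xi)>z\}$. Inserting the density $r_n=r(nv,X)\ind_{nv>\tau}\leq1$ gives $\mu_n^{K,z}$. So (iii) holds if and only if the integral of $1-r_n$ over each of these sets tends to zero. The sets have finite measure and exhaust the space. Hence (iii) holds if and only if $r_n\to1$ in measure on every set of finite measure. This is equivalent to
$$\int_y^\infty\E(1-r_n)\,v^{-2}\,\d v=\frac1y-nG(ny)\to0\qquad\text{for all }y>0,$$
and, since $G$ is monotone, to $yG(y)\to1$.

(2) Put $X_L(\xi)=\sup_{t\in B_L}X(t-\xi)\leq1$. Let $G$ be regularly varying with index $-\beta$. Then $\beta\geq1$, because $G(y)\leq1/y$. If $nG(a_n)\to1$, then $nG(a_nv)\to v^{-\beta}$, and Potter's bound gives $nG(a_nz/X_L(\xi))\leq cX_L(\xi)^\theta$. We integrate a bounded continuous test function first over the severity and then over $(\xi,X)$. Dominated convergence yields (iii) for $Z_\beta$.

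Conversely, let $a_n^{-1}M_n$ converge to a max-stable process with $\beta$-Fréchet margins, and put
$$H_L(y)=\lambda_\thn\{\textstyle\sup_{B_L}g>y\}=\displaystyle\E\int_SG\big(y/X_L(\xi)\big)\,\d\xi .$$
By (iii), $nH_L(a_nz)$ converges to a positive multiple of $z^{-\beta}$ for all $z>0$. So each $H_L$ is regularly varying with index $-\beta$, and $H_L(y)=O(1/y)$ gives $\beta\geq1$. Since $X_L=1$ on $B_L$, we have $|B_L|G\leq H_L$. Potter's bound for $H_1$ therefore implies $G(y/s)\leq cs^\theta H_1(y)$ for $s\in(0,1]$ and large $y$. Consequently
$$H_1(y)\leq|B_R|G(y)+cH_1(y)\,\E\int_{S\setminus B_R}X_1(\xi)^\theta\,\d\xi,$$
and a large $R$ gives $H_1(y)\leq cG(y)$ for large $y$. The same splitting now shows, with $c$ independent of $L$,
\begin{align}\label{eq:sandwich}
|B_L|\,G(y)\leq H_L(y)\leq\big(|B_L|+c\,e_L\big)G(y),\qquad e_L=\E\int_{S\setminus B_L}X_L(\xi)^\theta\,\d\xi .
\end{align}
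Let $\bar X(t)=\sup_{t+B_1}X$. For $L\geq1$ we have $X_L(\xi)^\theta\leq c\int_{B_L}\bar X(t-\xi)^\theta\d t$, and hence
$$e_L\leq c\int_S\E\bar X(s)^\theta\,|B_L\setminus(B_L+s)|\,\d s=o(L^d).$$
Letting $y\to\infty$ and then $L\to\infty$ in \eqref{eq:sandwich} gives $G(xy)/G(y)\to x^{-\beta}$ for every $x>0$.
\end{proof}

\begin{Example}
Let $X(o)>0$ and $p_0=1$, and suppose that a storm can be deleted only by a storm that exceeds it at its centre. That is, $k(\xxi,\eeta)\leq\ind\{g_{\eeta}(\xi)>g_{\xxi}(\xi)\}$. By \eqref{eq:r},
$$1-r(u,X)\leq e^{\sigma^2}\lambda\{\eeta:\ g_{\eeta}(o)>uX(o)\}\to0\qquad(u\to\infty),$$
so $n^{-1}M_n\to Z_1$. For the rule that deletes completely covered storms, this is the theorem of \citet{ds17}, without their monotone envelopes for $X$. The conclusion also holds for their process of visible storm centres.
\end{Example}

A rapidly decreasing retaining probability leads to Gumbel margins.

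\begin{Lemma}\label{lem:gumbel}
Let $X(t)=e^{-\|t\|^2/2}$. Suppose that $r=r(u)$ is positive and continuously differentiable with $-r'/r\sim1/a$ as $u\to\infty$, where $a>0$ is differentiable and $a'\to0$. For large $n$ choose $b_n\to\infty$ such that
$$nc_n^da_nr(b_n)b_n^{-2}=1,\qquad\text{where }a_n=a(b_n),\quad c_n=(a_n/b_n)^{1/2}.$$
Then $T_n\widehat M_n\to\log Z_1$.
\end{Lemma}

\begin{proof}
Since $a(u)=o(u)$, such $b_n$ exist and $c_n\to0$. Write the centre of a storm as $c_n\xi$ and its severity as $b_n+a_ns$. In the coordinates $(\xi,s)$, the measure $n\lambda_\thn$ has the density
$$w_n(s)=\frac{r(b_n+a_ns)}{r(b_n)}\,(1+c_n^2s)^{-2},$$
and, locally uniformly,
$$T_ng(t)=c_n^{-2}\big((1+c_n^2s)e^{-c_n^2\|t-\xi\|^2/2}-1\big)\to s-\|t-\xi\|^2/2 .$$
Fix $K$, $z$ and $\varepsilon>0$. For large $n$ we have $|a(b_n+a_ns)/a_n-1|\leq\varepsilon|s|$ for all $s\geq z\wedge0$. Integrating $r'/r$ shows that $w_n(s)\to e^{-s}$ locally uniformly, and that $w_n(s)\leq(1+\varepsilon s)^{-1/(2\varepsilon)}$ for $s\geq0$ and large $n$. By $e^x\geq1+x$, the inequality $\sup_KT_ng>z$ implies $s>z+\mathrm{dist}(\xi,K)^2/4$ for large $n$. For small $\varepsilon$ these bounds give an integrable majorant. Hence (iii) holds for $\log Z_1$, whose storms are $s-\|\cdot-\xi\|^2/2$ with intensity $\d\xi\,e^{-s}\d s$. The proof that (iii) implies (ii) used none of (a), (b) and (c).
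\end{proof}

\subsection{Matérn I and II rules with growing range}

Let $D(u)$ be the ball around $o$ with volume $w(u)$, where $w(u)\to\infty$. For $\xxi$ with severity $u$ and priority $V$, and $\xxi'$ with priority $V'$, consider the rules with $p_0=1$ and
$$k_{\mathrm{I}}(\xxi,\xxi')=\ind\{\xi'-\xi\in D(u)\},\qquad k_{\mathrm{II}}(\xxi,\xxi')=\ind\{\xi'-\xi\in D(u),\ V'<V\}.$$
For $k_{\mathrm I}$ we have $r(u)=e^{-F(w(u))}$, where $F$ is defined by $F(|B_R|)=-\log\cL(\ind_{B_R}e^C)$. The growth rate of $F$ alone does not decide whether $G$ is regularly varying, so we determine the limit of $F'$.

We assume that $s\mapsto C(e^sx)$ is twice differentiable, with derivatives $\dot C(x)$ and $\ddot C(x)$ at $s=0$, and that
\begin{align}\label{eq:R}
C\geq0,\qquad C,\ \dot C,\ \ddot C\ \text{ are bounded, continuous and integrable.}
\end{align}
The Whittle--Matérn and the powered exponential covariances satisfy this. The dilation in the following proof is borrowed from the derivation of the virial equation in statistical mechanics.

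\begin{Proposition}\label{prop:ratio}
Under \eqref{eq:R}, the limit
$$\kappa=\lim_{R\to\infty}-|B_R|^{-1}\log\P(\Phi\cap B_R=\emptyset)$$
exists and lies in $(0,\rho]$, with $\kappa=\rho$ only if $C\equiv0$. Moreover, $F$ is continuously differentiable and $F'(w)\to\kappa$ as $w\to\infty$.
\end{Proposition}

\begin{proof}
The set function $J(A)=-\log\cL(\ind_A)$ is monotone and translation invariant. It is subadditive, because Gaussian vectors with non-negative covariances are associated \citep{pitt}. Let $\kappa=\inf_{L>0}L^{-d}J([0,L]^d)$. Covering by cubes gives $\limsup_RR^{-d}J(RA)\leq\kappa|A|$ for $A=B_1$ and for $A=[-1,1]^d\setminus B_1$. Since $J([-R,R]^d)\geq\kappa(2R)^d$, subadditivity forces $J(B_R)/|B_R|\to\kappa$.

Next, $J(A)=\int_0^1\int_A\rho_{s\ind_A}(t)\,\d t\,\d s$. With $\rho_-=\rho\exp(-\sigma^2/2-\rho\int C)$, repeated use of \eqref{eq:meanfield} gives
$$\rho_-\leq\rho_{s\ind_A}\leq\rho\exp(-s\rho_-\,C*\ind_A)\leq\rho,\qquad0\leq s\leq1.$$
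Hence $\rho_-\leq\kappa\leq\rho\int_0^1\exp(-s\rho_-\int C)\,\d s$. The same bounds show that
$$F(|B_R|)=J(B_R)-\log\big(\rho_{\ind_{B_R}}(o)/\rho\big)\sim\kappa|B_R|.$$

Let $B=e^sB_1$ and $\phi(s)=F(|B|)$. We show that $\phi''(s)\leq c\,e^{ds}$. Put
$$\Gamma(\d x)=\ind_B(x)\Psi(x)\,\d x,\qquad\Xi=\Psi(o)e^{-\Gamma(S)},$$
so that $\E\Xi=\rho e^{-\phi(s)}$, and let
$$\Theta=\frac12\iint\dot C(x-y)\,\Gamma(\d x)\Gamma(\d y)-\int\big(d+\dot C(x)\big)\,\Gamma(\d x).$$
For $x_0=o$ and $x_i=e^sy_i$ with fixed $y_1,\dots,y_j$, we have
\begin{align}\label{eq:virial}
\partial_s\E\Big[\Xi\prod_{i=1}^j\Psi(x_i)\Big]=\E\Big[\Xi\prod_{i=1}^j\Psi(x_i)\Big(\Theta+\sum_{0\leq i<l\leq j}\dot C(x_i-x_l)-\sum_{i=1}^j\dot C*\Gamma(x_i)\Big)\Big].
\end{align}
To see this, write $\Gamma(S)=e^{ds}\int_{B_1}\Psi(e^sy)\,\d y$ and replace the integral by a Riemann sum. The factor $e^{ds}$ contributes $-d\,\Gamma(S)$ to the bracket. For a centred Gaussian vector with covariance matrix $\Sigma(s)$, and a smooth function $f$ whose derivatives grow at most exponentially, $\partial_s\E f=\frac12\sum_{i,l}\Sigma_{il}'\E\,\partial_i\partial_lf$. The diagonal terms vanish here, since $\dot C(o)=0$. The others contribute $\frac12\iint\dot C(x-y)\,\pi(\d x)\pi(\d y)$ with $\pi=\sum_{i=0}^j\delta_{x_i}-\Gamma$. This is \eqref{eq:virial} for the Riemann sums. After integration in $s$ we may pass to the limit, because suprema of $\Psi$ over compact sets have all moments. The right side is continuous in $s$, so \eqref{eq:virial} follows.

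The case $j=0$ gives $\partial_s\E\Xi=\E[\Xi\Theta]$. We rescale the two integrals in $\Theta$ to $B_1$ and differentiate again, using $j=1$ and $j=2$. This gives
$$\partial_s^2\E\Xi=\E[\Xi\Theta^2]+\E[\Xi\Delta],$$
where, with $\omega=|\dot C|+|\ddot C|$,
$$|\Delta|\leq c\int\Big(1+\omega*\Gamma(x)+\big(\omega*\Gamma(x)\big)^2\Big)\,\Gamma(\d x).$$
By \eqref{eq:cm} and $C\geq0$, we have $\E[\Xi\prod_{i=1}^j\Psi(x_i)]\leq\rho^je^{6\sigma^2}\E\Xi$ for $j\leq3$. As $\omega$ is integrable, $\E[\Xi|\Delta|]\leq c|B|\,\E\Xi$. The Cauchy--Schwarz inequality now yields
$$-\phi''=\frac{\E[\Xi\Theta^2]}{\E\Xi}-\Big(\frac{\E[\Xi\Theta]}{\E\Xi}\Big)^2+\frac{\E[\Xi\Delta]}{\E\Xi}\geq-c|B| .$$

Thus $\phi(s\pm\delta)\leq\phi(s)\pm\delta\phi'(s)+c\delta^2e^{ds}$ for $0<\delta\leq1$. Divide by $e^{ds}$, use $\phi(s)\sim\kappa|B_1|e^{ds}$, and let first $s\to\infty$ and then $\delta\to0$. We obtain $\phi'(s)\sim d\kappa|B_1|e^{ds}$. Since $\phi'(s)=d|B|F'(|B|)$, the claim follows.
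\end{proof}

\begin{Theorem}\label{thm:matern}
In the general framework let $X(t)=e^{-\|t\|^2/2}$, and let $\alpha,\gamma>0$.
\begin{itemize}
\item[(1)] For the rule $k_{\mathrm{II}}$ with $w(u)=u^\gamma$ and every $C$, the process $\Pi$ is in the max-domain of attraction of $Z_{1+\gamma}$.
\item[(2)] For the rule $k_{\mathrm I}$ with $w(u)=\alpha\log(u/\tau)$ and under \eqref{eq:R}, the process $\Pi$ is in the max-domain of attraction of $Z_{1+\alpha\kappa}$.
\item[(3)] For the rule $k_{\mathrm I}$ with $w(u)=u^\gamma$ and under \eqref{eq:R}, we have $T_nM_n\to\log Z_1$. The normalization is that of Lemma~\ref{lem:gumbel} with $a(u)=u^{1-\gamma}/(\kappa\gamma)$.
\end{itemize}
\end{Theorem}

\begin{proof}
(1) With $H=\int_{D(u)}\Psi$, averaging over the priority gives
$$r(u)=\rho^{-1}\E\big[\Psi(o)(1-e^{-H})/H\big].$$
By the ergodic theorem, $H/w(u)$ converges almost surely to $\bar\Psi>0$, the conditional mean of $\Psi(o)$ given the invariant $\sigma$-algebra. Jensen's inequality gives $w(u)/H\leq w(u)^{-1}\int_{D(u)}\Psi^{-1}$, and all moments of the right side are bounded in $u$. Hence $w(u)r(u)\to\rho^{-1}\E[\Psi(o)/\bar\Psi]=\tau$. So $G$ is regularly varying with index $-1-\gamma$, and Theorem~\ref{thm:m3} applies.

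(2) By Proposition~\ref{prop:ratio}, $-ur'(u)/r(u)=\alpha F'(w(u))\to\alpha\kappa$. Therefore $r$ is regularly varying with index $-\alpha\kappa$, and by Karamata's theorem $G$ is regularly varying with index $-1-\alpha\kappa$. Again Theorem~\ref{thm:m3} applies.

(3) Here $-r'(u)/r(u)\sim\kappa\gamma u^{\gamma-1}$. Combine Lemma~\ref{lem:gumbel} with Theorem~\ref{thm:main}, using assumption (b).
\end{proof}

\begin{Remark}
For $d=2$ and $\alpha=2\pi$, the rule in (2) deletes a storm whenever its footprint $\{t:g_{\xxi}(t)\geq\tau\}$ contains another centre. The limit then has tail index $1+2\pi\kappa$. Unless $W$ vanishes, this is strictly below the value $1+2\pi\rho$ for a Poisson ground process. So the covariance of $W$, which does not affect the limit in \citet{ds17}, enters the limit law here. For Poisson germ--grain models, changes of the grain size tail analogous to (1) and (3) were found by \citet{kl}.
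\end{Remark}

\section{Optimality of the growth condition}\label{sec:sharp}

We finally show that Theorem~\ref{thm:main} fails if (a), (b) and (c) are all dropped, and that $\sigma$ cannot be replaced by a smaller constant in (c).

\begin{Proposition}\label{prop:sharp}
Let $0<\sigma'<\sigma$. In the framework of Section~\ref{sec:m3} take $d=1$, $\tau=1$, $X(t)=e^{-t^2/2}$ and $C(t)=\sigma^2\cos t$. There are a translation invariant thinning rule and a normalization with
$$\Lambda_K(a_nz+b_n)\exp\big(\sigma'\sqrt{2\log n}\big)\to0\qquad\text{for all $K$ and $z\in\R$},$$
such that $T_n\widehat M_n\to\log Z_1$, whereas $T_nM_n(0)\to-\infty$ in probability.
\end{Proposition}

\begin{proof}
Write $W(t)=\sigma(Y_1\cos t+Y_2\sin t)$ with independent standard normal $Y_1,Y_2$. Choose $\gamma>1$ and $\varepsilon\in(0,1)$ such that $\sigma''=\gamma^{-1}\sigma\cos\varepsilon>\sigma'$, and let $I=[\pi-\varepsilon,\pi+\varepsilon]$. We delete $\xxi=(\xi,u,V)$ exactly when $\Phi_M$ has a point in
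$$D_{\xxi}=\{(\xi',u',V'):\ \xi'-\xi\in I+2\pi j\text{ and }j+V'<u^\gamma\text{ for some }j\in\N_0\}.$$
Given $W$, the number of such points is Poisson distributed, and by periodicity its mean is $H_{\xxi}=u^\gamma\int_{\xi+I}\Psi$.

\textit{The Poisson counterpart.}
We have $r(u)=e^{-\psi(\gamma\log u)}$ with $\psi(s)=-\log\cL(e^s\ind_Ie^C)$. The function $\psi$ is convex by Lemma~\ref{lem:meanfield}. Differentiating twice shows that $\psi'-\psi''$ is a variance, so $0\leq\psi''\leq\psi'$. All negative moments of $\int_I\Psi$ are finite, hence $\psi(s)/s\to\infty$ and $\psi'\to\infty$. The function $a(u)=-r(u)/r'(u)=u/(\gamma\psi'(\gamma\log u))$ therefore satisfies
$$a'=\frac1{\gamma\psi'}-\frac{\psi''}{(\psi')^2}\to0.$$
Lemma~\ref{lem:gumbel} provides a normalization with $T_n\widehat M_n\to\log Z_1$.

\textit{The growth of the levels.}
For $s>0$ we have $W\leq\sigma-s$ on $I$ on the event $\{\sigma Y_1\cos\varepsilon\geq s,\ |Y_2|\leq1\}$. Thus $\psi(s)\leq(1+o(1))s^2/(2\sigma^2\cos^2\varepsilon)$. Let $A_y=\{\xxi:g_{\xxi}(0)>y\}$, $t_y=\lambda_\thn(A_y)$ and $\ell=\log y$. The storms with $|\xi|\leq1$ and $2y\leq u\leq3y$ give
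\begin{align}\label{eq:ty}
t_y\geq\frac{r(3y)}{3y}\geq\exp\Big(-\frac{(1+o(1))\,\ell^2}{2(\sigma'')^2}\Big).
\end{align}
For each $z$, the sequence $nt_{a_nz+b_n}$ is bounded, because $T_n\widehat M_n(0)$ converges to a Gumbel variable. Hence $\log b_n\geq(\sigma''-o(1))\sqrt{2\log n}$. Since $\Lambda_K(a_nz+b_n)=O(1/b_n)$, the stated growth condition holds.

\textit{Surviving storms occur in large groups.}
It remains to show that $\P(\Pi(0)>y)=o(t_y)$, for then $\P(T_nM_n(0)>z)\to0$ for every $z$. Let $N$ count the retained points in $A_y$. Summing $1/N$ over these points and using the Mecke formula, we find
$$\P(\Pi(0)>y)=\int_{A_y}\E\big[\Psi(\xi)e^{-H_{\xxi}}\,\iota(\xxi,W)\big]\,\lambda(\d\xxi).$$
Here $\iota(\xxi,W)\leq1$ is the mean of $1/N$, given $W$, for the configuration consisting of $\xxi$ and a Poisson process with intensity $\Psi\lambda$ on the complement of $D_{\xxi}$. Without the factor $\iota$ the integral equals $t_y$. The events $\{H_{\xxi}>\ell^3\}$ and $\{\sup|W'|>\ell^2\}$ contribute at most
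$$\lambda(A_y)\big(e^{-\ell^3}+c\,e^{-\ell^4/(4\sigma^2)}\big),$$
which is $o(t_y)$ by \eqref{eq:ty}. We show that $\iota\to0$ uniformly outside these events.

The average of $W$ over $\xi+I$ is $-W(\xi)\sin(\varepsilon)/\varepsilon$. By Jensen's inequality, $H_{\xxi}\leq\ell^3$ implies $W(\xi)\sin(\varepsilon)/\varepsilon\geq\log(cu^\gamma\ell^{-3})$. The right side is positive for large $y$, since $u>y$. Hence $\Psi(\xi)\geq cu^\gamma\ell^{-3}$. Put $\delta=y^{-(\gamma-1)/3}$ and
$$E=\{(\xi',u',V'):\ |\xi'-\xi|\leq\delta,\ \ \xi(\xi'-\xi)\leq0,\ \ 1+\delta\leq u'/u\leq1+2\delta\}.$$
On $E$ we have $(\xi')^2\leq\xi^2+\delta^2$, so $E\subset A_y\setminus D_{\xxi}$ for large $y$. As $\log\Psi$ is $\ell^2$-Lipschitz and $\delta\ell^2\to0$, the mean number of points in $E$ is at least
$$c\,\Psi(\xi)\,\delta^2/u\geq c\,y^{(\gamma-1)/3}\ell^{-3}\to\infty .$$
Define $D'$ like $D_{\xxi}$, but with $I$ enlarged by $\delta$ at both ends and $u$ replaced by $(1+2\delta)u$. Then $D'$ contains $D_{\xxi}$ and all $D_{\xxi'}$ with $\xxi'\in E$. By the Lipschitz bound, $\Psi\leq c\ell^2\int_{\xi+I}\Psi$ within distance $\delta$ of $\xi+I$. The mean number of points in $D'\setminus D_{\xxi}$ is therefore at most
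$$\big((1+2\delta)^\gamma(1+c\delta\ell^2)-1\big)H_{\xxi}\leq c\,\delta\ell^5\to0 .$$
With probability tending to one, $D'$ contains no point, and then all points in $E$ are retained. Their number tends to infinity in probability. Thus $\iota\to0$ uniformly, as required.
\end{proof}

\begin{Remark}
Condition \eqref{eq:N} is only shown to be sufficient. We have not determined the exact class of covariance functions for which Theorem~\ref{thm:main} holds without a growth condition.
\end{Remark}

\begin{thebibliography}{99}
\small

\bibitem[Andersen and Hahn(2016)]{andersen}
I.~T. Andersen and U.~Hahn. Matérn thinned Cox processes. \textit{Spatial Statistics}, 15, 2016.

\bibitem[Basrak et~al.(2022)]{bmp}
B.~Basrak, I.~Molchanov, and H.~Planini\'c. Extremal behavior of stationary marked point processes. arXiv:2210.01474, 2022.

\bibitem[Chen and Xia(2011)]{chenxia}
L.~H.~Y. Chen and A.~Xia. Poisson process approximation for dependent superposition of point processes. \textit{Bernoulli}, 17, 2011.

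\bibitem[Coeurjolly et~al.(2017)]{cmw}
J.-F. Coeurjolly, J.~M{\o}ller, and R.~Waagepetersen. Palm distributions for log Gaussian Cox processes. \textit{Scandinavian Journal of Statistics}, 44, 2017.

\bibitem[de~Haan and Lin(2001)]{dhl}
L.~de~Haan and T.~Lin. On convergence toward an extreme value distribution in $C[0,1]$. \textit{Annals of Probability}, 29, 2001.

\bibitem[Dirrler and Schlather(2017)]{ds17}
M.~Dirrler and M.~Schlather. On a generalization of Matérn hard-core processes with applications to max-stable processes. arXiv:1709.05868, 2017.

\bibitem[Dirrler et~al.(2016)]{dss}
M.~Dirrler, M.~Schlather, and K.~Strokorb. Conditionally max-stable random fields based on log Gaussian Cox processes. arXiv:1612.04576, 2016.

\bibitem[Dombry(2012)]{dombry}
C.~Dombry. Extremal shot noises, heavy tails and max-stable random fields. \textit{Extremes}, 15, 2012.

\bibitem[Dombry et~al.(2022)]{dtw}
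C.~Dombry, C.~Tillier, and O.~Wintenberger. Hidden regular variation for point processes and the single/multiple large point heuristic. \textit{Annals of Applied Probability}, 32, 2022.

\bibitem[Giné et~al.(1990)]{ghv}
E.~Giné, M.~G. Hahn, and P.~Vatan. Max-infinitely divisible and max-stable sample continuous processes. \textit{Probability Theory and Related Fields}, 87, 1990.

\bibitem[Kabluchko et~al.(2009)]{ksh}
Z.~Kabluchko, M.~Schlather, and L.~de~Haan. Stationary max-stable fields associated to negative definite functions. \textit{Annals of Probability}, 37, 2009.

\bibitem[Kuronen and Leskel\"a(2013)]{kl}
M.~Kuronen and L.~Leskel\"a. Hard-core thinnings of germ--grain models with power-law grain sizes. \textit{Advances in Applied Probability}, 45, 2013.

\bibitem[Matérn(1960)]{matern}
B.~Matérn. Spatial variation. \textit{Meddelanden fr{\aa}n Statens Skogsforskningsinstitut}, 49(5), 1960.

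\bibitem[Pitt(1982)]{pitt}
L.~D. Pitt. Positively correlated normal variables are associated. \textit{Annals of Probability}, 10, 1982.

\bibitem[Prékopa(1973)]{prekopa}
A.~Prékopa. On logarithmic concave measures and functions. \textit{Acta Scientiarum Mathematicarum (Szeged)}, 34, 1973.

\bibitem[Ruelle(1970)]{ruelle}
D.~Ruelle. Superstable interactions in classical statistical mechanics. \textit{Communications in Mathematical Physics}, 18, 1970.

\bibitem[Schuhmacher(2009)]{schuhmacher}
D.~Schuhmacher. Distance estimates for dependent thinnings of point processes with densities. \textit{Electronic Journal of Probability}, 14, 2009.

\bibitem[Teichmann et~al.(2013)]{teichmann}
J.~Teichmann, F.~Ballani, and K.~G. van~den Boogaart. Generalizations of Matérn's hard-core point processes. \textit{Spatial Statistics}, 3, 2013.

\end{thebibliography}
\end{document}
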